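# Sharp bounds on the information in a batch of noisy threshold trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bayesian estimation of a threshold with an atomless prior. The response to a trial takes finitely many values and has one distribution below the threshold and another above it. Let $I_n$ be the largest expected information gain of $n$ trials placed in advance. We prove that
$$4e^{-1-\gamma}\,n\,(e^{I_1}-1)\;\le\;e^{I_n}-1\;\le\;n\,(e^{I_1}-1)$$
for every $n$, where $\gamma$ is Euler's constant and $4e^{-1-\gamma}=0.826\ldots$. Thus the gain of one trial determines that of the optimal batch to within $0.28$ bits, whatever the batch size and the guessing and lapsing rates. Both constants are the best possible, already for dichotomous responses. The upper bound extends to trials with random costs of positive mean. When every response is possible on both sides of the threshold, we also find the expansion of the optimal gain per cost for large batches.

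## 1 Introduction

This paper concerns the amount of information that a non-adaptive experiment can give about a threshold $\Theta$. We assume that $\Theta$ is a real random variable without atoms. Given $\theta$, the responses $Y_x$ to different trials are independent, with distribution
$$P_0\ \text{ if } x<\theta,\qquad P_1\ \text{ if } x\ge\theta,$$
where $x\in[-\infty,\infty]$ is the *placement* and $P_0\ne P_1$ are known distributions on a finite set. In the *dichotomous* case, the success probabilities are $a$ and $b$, with $a<b$, so that $a$ is the guessing rate and $1-b$ the lapsing rate. This is the simplified psychometric model of Kujala (2008, Sec. 2.1).

A *batch* consists of $n$ placements chosen before any of their responses is seen. Using natural logarithms, we write
$$I_n:=\max_{x_1\le\dots\le x_n}\mathrm I(\Theta;Y_{x_1},\dots,Y_{x_n}),\qquad \nu:=e^{I_1}-1,\qquad \kappa:=4e^{-1-\gamma}.$$

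**Theorem 1.1.** *For all $P_0\ne P_1$ and all $n\ge1$,*
$$\log(1+\kappa n\nu)\le I_n\le\log(1+n\nu).\tag{1}$$
*The upper bound is an equality for every $n$ in the dichotomous model with $a=0$ or $b=1$. The lower bound fails in some dichotomous model if $\kappa$ is replaced by any larger number.*

The remainder of this section describes earlier work and fixes notation. Section 2 proves the upper bound and Section 3 the lower bound, each followed by the example that shows it to be sharp. Section 4 treats random costs of observation. Four analytic lemmas are proved in the appendix.

### 1.1 Adaptive and batch strategies

With full adaptation, $n$ trials yield exactly $nI_1$, and the greedy strategy attains this value (Kujala, 2008; Jedynak et al., 2012). For symmetric noise, the placement rule goes back to Horstein (1963). Since the posterior never has atoms, the same reasoning shows that $m$ adaptively chosen batches yield at best exactly $mI_n$. Hence $I_n/(nI_1)$ is the efficiency of an experiment run in batches of size $n$.

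Kujala (2008) gives $I_1$ in closed form for dichotomous responses and computes $I_n$ by an optimization involving $2^n$ outcomes, which is feasible up to about $n=20$. The bounds available there are $I_n\le\log(n+1)$, from counting the intervals between placements, and $I_n\le nI_1$ (cf. Lindley, 1956). The upper bound in (1) implies both, because $\nu\le1$ and $1+n\nu\le(1+\nu)^n$. The optimality theorems of Kujala (2010, 2016) concern the myopic rule, which adapts after every trial.

### 1.2 Related bounds

The best earlier upper bound that we know of follows from comparison with an erasure channel (Körner and Marton, 1977; Samorodnitsky, 2016; Polyanskiy and Wu, 2017). Suppose that, for every prior, a trial is at most as informative as a noiseless trial performed with probability $\delta$. Then $I_n\le\log(1+n\delta)$. Such a $\delta$ must be at least $I_1/\log2$. This exceeds $\nu$ unless the trials are noiseless, by a factor approaching $1/\log2$ for weak trials. The comparison gives no lower bound.

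For fixed response distributions, the limiting likelihood ratio of a change point is classical (Hinkley, 1970), and expansions of the form $\log n+\text{constant}$ are known in non-regular models (Ghosal and Samanta, 1997). Theorem 3.4 is of this kind. The bounds (1) differ in holding for every $n$, with sharp constants that do not depend on the model.

### 1.3 Batches as weights

Given a batch, let $K$ be the number of placements below $\Theta$, and let $w_k:=\Pr\{K=k\}$ for $k=0,\dots,n$. These *weights* are the spacings of the placements on the prior quantile scale, and every probability vector $w$ can occur. We call the batch *evenly spaced* if $w$ is uniform. Given $K=k$, the response vector $Y$ has distribution
$$Q_k:=P_0^{\otimes k}\otimes P_1^{\otimes(n-k)},$$
and $\mathrm I(\Theta;Y)=\mathrm I(K;Y)$. To include costs later, we define for $0<q\le1$
$$N_n(q):=\max_w\exp\{\mathrm I(K;Y)+\mathrm E(K)\log q\},\qquad S_n(q):=1+q+\dots+q^{n-1}.$$
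Thus $N_n(1)=e^{I_n}$. We write $D$ for the Kullback–Leibler divergence.

We call the model *positive* if $P_0$ and $P_1$ give positive probability to every response. For fixed $n$, all the information quantities above are continuous in $(P_0,P_1)$. It therefore suffices to prove inequalities between them for positive models.

## 2 The upper bound

### 2.1 Joining two batches

For channels with disjoint inputs and outputs, the exponentials of the capacities add (Shannon, 1956). The two parts of a batch instead share one input, the interval between them. The next theorem shows that this interval can be subtracted in full, however noisy the trials are.

**Theorem 2.1.** *For all $m,n\ge1$ and $0<q\le1$,*
$$N_{m+n}(q)\le N_m(q)+q^m\,(N_n(q)-1).$$

*Proof.* Assume that the model is positive, and put $\varphi(z):=z\log z-z+1$.

We first derive a variational formula. Consider any finite family of positive distributions $Q_k$ with rewards $r_k$, and a reference member $o$ with $r_o=0$. Let $\ell_k:=Q_k/Q_o$ and $d_k:=D(Q_k\|Q_o)+r_k$, and write $\mathrm E_o$ for expectation under $Q_o$. With $F(w):=\mathrm I(K;Y)+\sum_kw_kr_k$, we have
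$$\max_w e^{F(w)}-1=\max_{\lambda\ge0}\Big\{\sum_k\lambda_kd_k-\mathrm E_o\,\varphi\Big(\sum_k\lambda_k\ell_k\Big)\Big\}.\tag{2}$$
Indeed, at $\lambda=sw$ the expression in braces equals $sF(w)-s\log s+s-1$, whose maximum over $s\ge0$ is $e^{F(w)}-1$.

Apply (2) to a batch of size $m+n$, with $o=m$ and $r_k=(k-m)\log q$. The left side is $q^{-m}N_{m+n}(q)-1$. For a maximizing $\lambda$, put
$$U:=\sum_{k\le m}\lambda_k\ell_k,\qquad V:=\sum_{k>m}\lambda_k\ell_k.$$
Here $U$ depends only on the first $m$ responses and $V$ only on the last $n$, so they are independent under $Q_m$. By Lemma A.1, there is a $c\in[0,1]$ for which the right side of (2) is at most
$$\Big\{\sum_{k\le m}\lambda_kd_k-\mathrm E_o\varphi(U+c)\Big\}+\Big\{\sum_{k>m}\lambda_kd_k-\mathrm E_o\varphi(V+1-c)\Big\}.$$
Since $\ell_m=1$ and $d_m=0$, adding a nonnegative constant inside $\varphi$ amounts to adding weight to the reference member. By (2), applied to the first $m$ trials and to the last $n$ trials, the two terms are at most $q^{-m}N_m(q)-1$ and $N_n(q)-1$. Rearranging gives the statement. □

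**Corollary 2.2.** *We have $N_n(q)\le1+(N_1(q)-1)S_n(q)$. In particular, $I_n\le\log(1+n\nu)$.*

*Proof.* Add one trial at a time in Theorem 2.1. □

### 2.2 An observer who never lapses

**Example 2.1.** Consider the dichotomous model with $b=1$. We solve it by optimizing the output distribution first, as in Muroga (1953).

Let $J$ be the position of the last failure, with $J=0$ if there is none. This is a sufficient statistic for $K$. Given $K=k$, it is found by reading responses backwards from position $k$ until a failure occurs or none remain. Writing $h$ for the binary entropy, we obtain
$$\Pr\{J\ge1\mid k\}=1-a^k,\qquad \mathrm H(J\mid k)=\frac{h(a)(1-a^k)}{1-a},\qquad \mathrm E(k-J\mid k)=\frac{a(1-a^k)}{1-a}.$$
Put $\xi:=(1-a)(aq)^{a/(1-a)}$, with $0^0=1$. The three identities give
$$\mathrm I(K;Y)+\mathrm E(K)\log q=\mathrm H(J)+\sum_{j=1}^n\Pr\{J=j\}\log(\xi q^j).$$
Over all distributions of $J$, the maximum is $\log N$, where $N:=1+\xi qS_n(q)$. It is attained when $\Pr\{J=j\}=\xi q^j/N$ for $1\le j\le n$.

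For these $j$, we have $\Pr\{J=j\}=(1-a)w_j+a\Pr\{J=j+1\}$. The maximizing distribution is therefore produced by the positive weights
$$w_0=\frac{1-(aq)^{1/(1-a)}}N,\qquad w_j=\frac{\xi q^j(1-aq)}{(1-a)N}\quad(0<j<n),\qquad w_n=\frac{\xi q^n}{(1-a)N}.$$
Thus $N_n(q)=1+\xi qS_n(q)$, and Corollary 2.2 holds with equality for every $n$ and $q$. At $q=1$, the case $a=0$ follows by reversing the axis and exchanging the two responses.

## 3 The lower bound

Let $H_n$ be the expected posterior entropy $\mathrm E[\mathrm H(K\mid Y)]$ after an evenly spaced batch of size $n$. That batch gains $\log(n+1)-H_n$. We shall bound $H_n$ uniformly in $n$, and then use Theorem 2.1 to pass from large batches to small ones.

### 3.1 Calculating the remaining entropy

Let $\psi(p)$ be the information gain of a single trial that lies above the threshold with probability $p$, so that $I_1=\max_p\psi(p)$. With $f(z):=z\log z$, define
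$$\Psi(r,t):=(r+t)\,\psi\Big(\frac r{r+t}\Big),\qquad \Gamma(r,t):=f(r+t)-f(r+t-1)-\Psi(r,t),$$
the latter for $r\ge1$ and $t\ge0$.

In a positive model, let $L_1,L_2,\dots$ be independent copies of the likelihood ratio $P_1/P_0$ of one response drawn from $P_0$. Put
$$A_0:=0,\qquad A_j:=(1+A_{j-1})L_j,\qquad \rho:=\sum_y\sqrt{P_0(y)P_1(y)}<1.$$
The sequence $A_j$ is the Shiryaev–Roberts statistic of change detection.

It is useful to give the last interval a variable weight. Let $M_n(t)$ be $n+t$ times the expected posterior entropy of $K$ when $(w_0,\dots,w_n)$ is proportional to $(1,\dots,1,t)$. At $t=0$ the last response carries no information, so
$$M_{n+1}(0)=(n+1)H_n.\tag{3}$$

**Proposition 3.1.** *In a positive model, for all $n\ge1$ and $t\ge0$,*
$$M_n(t)=\sum_{j=1}^n\mathrm E\,\Gamma(1+A_{j-1},t),\qquad 0\le M_n(t)-M_n(0)\le\frac{2\sqrt t}{1-\rho}.$$

*Proof.* Write $D_1:=D(P_1\|P_0)$. Under $Q_n$, we have $\sum_{k<n}Q_k/Q_n=A_n$ and $\mathrm Ef(Q_k/Q_n)=(n-k)D_1$. The definition of the posterior entropy therefore gives
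$$M_n(t)=\mathrm Ef(A_n+t)-f(t)-\tfrac12n(n+1)D_1.\tag{4}$$
This also holds for $n=0$ if we set $M_0:=0$. For a single trial,
$$\Psi(r,t)=rD_1+f(r+t)-\mathrm Ef(rL_1+t).$$
Apply this identity conditionally on $r=1+A_{n-1}$, whose mean is $n$. Then (4) yields
$$M_n(t)-M_{n-1}(t)=\mathrm E\,\Gamma(1+A_{n-1},t),$$
which proves the first statement.

By (4), $M_n'(t)=\mathrm E\log(1+A_n/t)$ for $t>0$. This lies between $0$ and $t^{-1/2}\,\mathrm E\sqrt{A_n}$, and $\mathrm E\sqrt{A_n}\le\rho+\dots+\rho^n$. Integration proves the second statement. □

### 3.2 A random weight for the last interval

Proposition 3.1 lets us bound $H_n$ without knowing the distribution of $A_j$. It is enough to choose $t$ at random so that the mean of $\Gamma(r,t)$ is small for every $r$.

**Theorem 3.2.** *For all $P_0\ne P_1$ and $n\ge1$, we have $H_n\le-\log(\kappa\nu)$.*

*Proof.* Assume that the model is positive. Put $C:=I_1\le\log2$, let $u\in(0,1)$ maximize $\psi$, and put $v:=1-u$. Reversing the axis exchanges $P_0$ and $P_1$ and leaves $H_n$ and $I_1$ unchanged, so we may assume that $u\le v$. By Lemma A.2,
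$$\Psi(r,t)\ge\Psi_0(r,t):=\frac C{u^2/r+v^2/t}.\tag{5}$$
Concavity of the logarithm gives, for $z\ge1$,
$$f(z)-f(z-1)=1+\int_{z-1}^z\log s\,ds\le1+\log(z-\tfrac12).$$

Let $T$ be the random variable of Lemma A.3. For $r\ge1$ and $r_0:=r-u/2$, the last two inequalities imply
$$\mathrm E\,\Gamma(r,T+\tfrac v2)\le1+\mathrm E\big[\log(r_0+T)-\Psi_0(r_0,T)\big]-\mathrm E\big[\Psi_0(r,T+\tfrac v2)-\Psi_0(r_0,T)\big].$$
By Lemma A.3, the first expectation on the right equals $\gamma+\log(uv/C)$. By Lemma A.4, the second is at least $\log(4uv\nu/C)$. Hence
$$\mathrm E\,\Gamma(r,T+\tfrac v2)\le1+\gamma-\log(4\nu)=-\log(\kappa\nu).$$
Each $A_j$ takes finitely many values, so we may average Proposition 3.1 over $T$ term by term. With (3), this gives
$$(n+1)H_n\le\mathrm E\,M_{n+1}(T+\tfrac v2)\le-(n+1)\log(\kappa\nu).\qquad\square$$

**Corollary 3.3.** *For all $n\ge1$, we have $I_n\ge\log(1+\kappa n\nu)$.*

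*Proof.* By Theorem 2.1 with $q=1$ and Theorem 3.2,
$$m\,(e^{I_n}-1)\ge e^{I_{mn}}-1\ge(mn+1)\kappa\nu-1.$$
Divide by $m$ and let $m\to\infty$. □

*Remark 3.1.* When $u=v$, the variable $T$ is the reciprocal of an exponential variable. This choice is suggested by the stationary distribution of the Shiryaev–Roberts statistic for Brownian motion (Pollak and Siegmund, 1985; see also Dufresne, 1990). The lognormal factor in Lemma A.3 adapts it to asymmetric responses.

### 3.3 Large batches

In a positive model, define $(Z_j)_{j\in\mathbb Z}$ by $Z_0:=1$ and $Z_{-j}:=L_1\cdots L_j$ for $j>0$. Define $Z_j$ for $j>0$ independently in the same way, with $P_0$ and $P_1$ exchanged. Under $Q_k$, the ratios $Q_{k+j}/Q_k$, for $-k\le j\le n-k$, have the joint distribution of the corresponding $Z_j$. Put
$$\eta:=\mathrm E\log\sum_{j\in\mathbb Z}Z_j\ \ge0.$$
This is finite because $\log\sum_jZ_j\le2\sum_j\sqrt{Z_j}$ and $\mathrm E\sqrt{Z_j}=\rho^{|j|}$.

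**Theorem 3.4.** *In a fixed positive model, as $n\to\infty$ and $q\to1$ with $q\le1$,*
$$\log N_n(q)=\log S_{n+1}(q)-\eta+o(1).$$
*The weights $w_k\propto q^k$ attain this value up to $o(1)$. In particular, $H_n\to\eta$ and $(e^{I_n}-1)/n\to e^{-\eta}$, and $\kappa\nu\le e^{-\eta}\le\nu$.*

*Proof.* Write $S:=S_{n+1}(q)$, which tends to infinity. For $w_k=q^k/S$ and $\bar Q:=\sum_kw_kQ_k$,
$$D(Q_k\|\bar Q)+k\log q=\log S-\mathrm E\log\sum_{j=-k}^{n-k}q^jZ_j\ge\log S-\mathrm E\log\sum_{j\in\mathbb Z}q^{-|j|}Z_j.$$
The last expectation is finite for $q>\rho^2$ and tends to $\eta$ by dominated convergence. Averaging over $k$ with the weights $w_k$ proves the lower bound.

For the upper bound, we use the inequality $\mathrm I(K;Y)\le\sum_kw_kD(Q_k\|Q')$, valid for all weights $w$ and all distributions $Q'$. Fix $m$. Let $\lambda_k=q^k$ for $m\le k\le n-m$ and $\lambda_k=e^\eta q^k$ otherwise. The sum $S'$ of these numbers is at most $S+2me^\eta$. For $Q':=\sum_k\lambda_kQ_k/S'$,
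$$D(Q_k\|Q')+k\log q\le\begin{cases}\log S'-\mathrm E\log\sum_{|j|\le m}q^jZ_j,&m\le k\le n-m,\\ \log S'-\eta,&\text{otherwise.}\end{cases}$$
Letting first $n\to\infty$ and $q\to1$, and then $m\to\infty$, proves the upper bound. The remaining statements follow by taking $q=1$ and using (1). □

### 3.4 An observer close to chance

**Example 3.1.** Let $a=(1-\epsilon)/2$ and $b=(1+\epsilon)/2$, where $0<\epsilon<1$. Then $-\psi''$ lies between $4\epsilon^2$ and $4\epsilon^2/(1-\epsilon^2)$. Since $\psi(0)=\psi(1)=0$,
$$\nu\ge I_1\ge\frac{\epsilon^2}2,\qquad \Psi(r,t)\le\frac{d\,rt}{r+t},\qquad\text{where } d:=\frac{2\epsilon^2}{1-\epsilon^2}.$$
Take $T$ from Lemma A.3 with $u=v=1/2$ and $C=d/4$. Then $1/T$ is exponential with mean $d$. For $z>1$,
$$f(z)-f(z-1)=\log z+(z-1)\log\frac z{z-1}\ge1+\log z-\frac1z.$$
The lemma therefore gives $\mathrm E\,\Gamma(r,T)\ge1+\gamma-\log d-d$ for all $r\ge1$.

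As $\mathrm E\sqrt T<\infty$, Proposition 3.1 shows that $\mathrm EM_n(T)-M_n(0)$ is bounded in $n$. By (3) and Theorem 3.4, it follows that $\eta\ge1+\gamma-\log d-d$. Consequently,
$$\lim_{n\to\infty}\frac{e^{I_n}-1}{n\nu}=\frac{e^{-\eta}}\nu\le\kappa\,\frac{e^d}{1-\epsilon^2}.$$
The right side tends to $\kappa$ as $\epsilon\to0$. Together with Corollaries 2.2 and 3.3 and Example 2.1, this completes the proof of Theorem 1.1.

### 3.5 Comparison

The two sides of (1) differ by at most $-\log\kappa<0.28$ bits. By concavity, the lower one is also at least $\kappa$ times the upper one, so the bounds remain informative when the gain is small.

For instance, Kujala (2008) considers $a=0.5$ and $b=0.8$, where $\nu\approx0.0520$. For 100 trials, counting intervals gives an upper bound of $6.66$ bits, and the adaptive strategy gains $7.32$ bits. By Theorem 1.1, the best batch gains between $2.40$ and $2.64$ bits.

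## 4 Random cost of observation

Following Kujala (2008, Sec. 3.4), we now attach to each trial a random cost whose distribution is determined by its response. Let the mean cost be $c_0$ below the threshold and $c_1$ above it. We assume that $c_0\ge c_1>0$, reversing the axis if necessary, and put $\Delta:=c_0-c_1$. For example, a unit cost for each failure gives $c_0=1-a$ and $c_1=1-b$, provided that $b<1$.

### 4.1 The optimal gain per cost

The largest ratio of expected gain to expected cost for a batch of size $n$ is
$$\alpha_n:=\max_w\frac{\mathrm I(K;Y)}{nc_1+\Delta\,\mathrm E(K)}.$$

**Theorem 4.1.** *For every $n$, the ratio $\alpha_n$ is at most the unique positive root $\alpha$ of*
$$e^{\alpha nc_1}=1+\big(N_1(e^{-\alpha\Delta})-1\big)\,S_n(e^{-\alpha\Delta}),\tag{6}$$
*with equality in the dichotomous model with $b=1$. In a fixed positive model with $\Delta>0$,*
$$\alpha_n=\frac{\log n-\log\log n+\log(c_1/\Delta)-\eta+o(1)}{nc_1},\tag{7}$$
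*and the weights $w_k\propto e^{-\alpha_n\Delta k}$ attain the same expansion.*

*Proof.* The maximum over $w$ of the expected gain minus $\alpha_n$ times the expected cost is zero. With $q:=e^{-\alpha_n\Delta}$, this says that
$$e^{\alpha_nnc_1}=N_n(q).\tag{8}$$
The left side of (6) increases from $1$ to infinity. The right side is continuous and nonincreasing, and exceeds $1$ at $\alpha=0$. The first statement thus follows from (8), Corollary 2.2 and Example 2.1.

For the second, put $y_n:=\alpha_nnc_1$. Since $y_n\le\log(n+1)$, we have $q\to1$. Since $y_n\ge I_nc_1/c_0\to\infty$, we also have $q^n\to0$. Therefore
$$S_{n+1}(q)\sim\frac1{\alpha_n\Delta}=\frac{nc_1}{\Delta y_n}.$$
Theorem 3.4 and (8) now give
$$y_n+\log y_n=\log(nc_1/\Delta)-\eta+o(1),$$
which implies (7).

For the stated weights, Theorem 3.4 shows that the expected gain minus $\alpha_n$ times the expected cost tends to zero. Their expected cost is at least $nc_1$, so their ratio is $\alpha_n-o(1/n)$. □

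### 4.2 Discussion

The computations of Kujala (2008) show nearly even spacings under a constant cost, and a concentration of placements at the easy end when failures are costly. Theorems 3.4 and 4.1 give asymptotically optimal batches with these two shapes: even spacings in the first case and geometrically decreasing spacings in the second. An evenly spaced batch has expected cost $n(c_0+c_1)/2$. In a positive model, taking the costs into account therefore improves the gain per cost by a factor tending to $(c_0+c_1)/(2c_1)$.

With unequal costs, our matching lower bound is only asymptotic, except when $b=1$. We have not determined the worst ratio of $\alpha_n$ to the root of (6).

## A Lemmas

**Lemma A.1.** *Let $U$ and $V$ be independent nonnegative random variables with finitely many values, and let $\varphi(z)=z\log z-z+1$. There is a $c\in[0,1]$ such that*
$$\mathrm E\varphi(U+V)\ge\mathrm E\varphi(U+c)+\mathrm E\varphi(V+1-c).$$

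*Proof.* The function $G(s):=\exp\mathrm E\log(U+s)$ is continuous on $[0,\infty)$, and $G(1)\ge1$. For $s>0$, Jensen's inequality gives
$$G'(s)=G(s)\,\mathrm E\frac1{U+s}\ge1.$$
Let $c\in[0,1]$ be the least $s\ge0$ with $G(s)\ge1$. Then $G(s)\ge1+s-c$ for $s\ge c$. If $c>0$, then $G(c)=1$, and so $G(s)\le1+s-c$ for $s<c$.

The function $s\mapsto\mathrm E\varphi(U+s)-\varphi(1+s-c)$ has derivative $\log G(s)-\log(1+s-c)$. It is therefore smallest at $s=c$, where it equals $\mathrm E\varphi(U+c)$. Substitute $V$ for $s$ and take expectations. □

**Lemma A.2.** *In a positive model, suppose that $\psi$ attains its maximum $C$ at $u$, and let $v=1-u$. Then (5) holds for all $r,t>0$.*

*Proof.* Write $P_p:=pP_1+(1-p)P_0$. We have
$$\psi(p)=\sum_y\big[pf(P_1(y))+(1-p)f(P_0(y))-f(P_p(y))\big],\qquad f(z)=\int_0^\infty\Big(\frac z{1+s}-\frac z{z+s}\Big)ds.$$
Substituting the second formula into the first yields
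$$\frac{\psi(p)}{p(1-p)}=\sum_y\int_0^\infty\frac{s\,(P_1(y)-P_0(y))^2}{(P_0(y)+s)(P_1(y)+s)}\,\frac{ds}{P_p(y)+s}=\int\frac{d\mu}{g_p}.$$
Here $\mu$ is a positive measure on the pairs $(y,s)$ that does not depend on $p$, and $g_p:=P_p(y)+s$ is positive and affine in $p$. By the Cauchy–Schwarz inequality,
$$\int\frac{d\mu}{g_p}\ge\Big(\int\frac{d\mu}{g_u}\Big)^2\Big/\int\frac{g_p}{g_u^2}\,d\mu,$$
with equality at $p=u$. The denominator on the right is a positive affine function of $p\in[0,1]$. Hence there are $m_0,m_1>0$ such that
$$\psi(p)\ge\frac1{m_0/p+m_1/(1-p)},$$
with equality at $u$.

This minorant must therefore have its maximum $C$ at $u$. On the other hand, its maximum is $(\sqrt{m_0}+\sqrt{m_1})^{-2}$, attained only at $p=\sqrt{m_0}/(\sqrt{m_0}+\sqrt{m_1})$. Thus $m_0=u^2/C$ and $m_1=v^2/C$, which gives (5). □

**Lemma A.3.** *Let $C>0$ and $0<u\le v$ with $u+v=1$, and define $\Psi_0$ as in (5). Let $W$ be exponential with mean $1$. Let $\log\Lambda$ be an independent normal variable with mean $\log(C/(uv))$ and variance $2\log(v/u)$, constant if $u=v$. Then $T:=1/(\Lambda W)$ satisfies*
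$$\mathrm E\big[\log(r+T)-\Psi_0(r,T)\big]=\gamma+\log\frac{uv}C\qquad\text{for all }r>0.$$

*Proof.* Exponential tilting of the normal distribution shows that, for every nonnegative measurable $g$,
$$\mathrm E[\Lambda g(\Lambda)]=\frac C{u^2}\,\mathrm E\,g\Big(\frac{v^2}{u^2}\Lambda\Big).$$
Integrating by parts in $W$ and then using this identity, we obtain
$$\mathrm E\log(1+r/T)=\mathrm E\frac{r\Lambda}{1+r\Lambda W}=\frac C{u^2}\,\mathrm E\frac r{1+rv^2/(u^2T)}=\mathrm E\,\Psi_0(r,T).$$
Finally, $\mathrm E\log W=-\gamma$ gives $\mathrm E\log T=\gamma+\log(uv/C)$. □

**Lemma A.4.** *In the setting of Lemma A.3, suppose that $C\le\log2$. Then, for all $r\ge1$,*
$$\mathrm E\big[\Psi_0(r,T+\tfrac v2)-\Psi_0(r-\tfrac u2,T)\big]\ge\log\frac{4uv\,(e^C-1)}C.$$

*Proof.* For positive $x,y,x',y'$, with $z=x+y$ and $z'=x'+y'$, direct calculation gives
$$\frac{(x+x')(y+y')}{z+z'}-\frac{xy}z=\frac{x'y'}{z'}+\frac{zz'}{z+z'}\Big(\frac xz-\frac{x'}{z'}\Big)^2.$$
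Take
$$x=\frac{r-u/2}{u^2},\qquad y=\frac T{v^2},\qquad x'=\frac1{2u},\qquad y'=\frac1{2v}.$$
Then $C$ times the left side is the difference in the statement. Moreover, $x'y'/z'=1/2$ and $x'/z'=v$. Since $u\le1/2$, we have $z\ge3$ and $z'\ge2$, so that $zz'/(z+z')\ge1$. The expectation in the statement is thus at least $C/2+Cs$, where
$$s:=\mathrm E(F-v)^2,\qquad F:=x/z.$$
Because
$$\log\frac{e^C-1}C=\frac C2+\log\frac{\sinh(C/2)}{C/2}\le\frac C2+\frac{C^2}{24},$$
it suffices to prove
$$Cs-\log(4uv)\ge C^2/24.\tag{9}$$
Both terms on the left are nonnegative. If $v-u\ge0.15$, then
$$-\log(4uv)\ge(v-u)^2\ge0.0225>(\log2)^2/24,$$
and (9) holds.

Suppose that $v-u<0.15$, so that $uv>0.244$. We can write $F=W/(W+\omega)$ with $\omega>0$ independent of $W$. Integration by parts in $W$ gives
$$\mathrm E[(W-1)(F-v)]=\mathrm E\Big[W\frac{\partial F}{\partial W}\Big]=\mathrm E[F(1-F)]=uv-(v-u)\,\mathrm E(F-v)-s.$$
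By the Cauchy–Schwarz inequality, both the left side and $|\mathrm E(F-v)|$ are at most $\sqrt s$. Hence $1.15\sqrt s+s>0.244$, which forces $s>0.03$. As $C/24<0.03$, inequality (9) holds in this case too. □
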